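\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ml}{\mathcal{L}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wlin}{\w_{\mathrm{lin}}}
\newcommand{\dkt}{\mathrm{d_{kt}}}
\newcommand{\cost}{\textup{\texttt{time}}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\Rec}{$(\D,\w)$\textsc{-Recommendation}}
\newcommand{\VC}{\textsc{Vertex Cover}}

\title{The Hardness of Minimizing Time-to-Rank:\\[0.2em]\large A Direct Reduction from Vertex Cover}
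\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a voting platform must choose the order in which a list is first shown to a user, who will then drag its entries into her order of preference. Li et al.\ (2019) showed that minimizing her expected dragging time is NP-complete, even if a drag costs its length and her preference comes from a mixture of four Plackett-Luce models, a mixture of four Mallows models, or the uniform distribution on four rankings. Their proof rests on the hardness of four-voter Kemeny aggregation, which in turn rests on the hardness of feedback arc set. We give a short proof that needs neither result. One reduction from vertex cover, whose four rankings are concatenations of explicit words, covers all three distributions. The construction also shows that the two mixtures remain hard at every fixed level of noise.
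\end{abstract}

\section{Introduction}
\label{sec:Introduction}

Many online polls collect a ranking by displaying a list and letting the user rearrange it with the mouse. A platform that knows something about her tastes can save her work by displaying the list in a good order. \citet{Li19} formalized the choice of this order as the problem \Rec{}, where $\D$ is the distribution of the user's preference and $\w(\ell)$ is the time she needs to drag an entry across $\ell$ positions. Their main theorem (Theorem~3 in their paper) says that the problem is NP-complete for linear $\w$ and three standard families of distributions, each built from only four components.

The shortest complete proof that we know of in the literature is a chain of reductions. \citet{Karp72} reduces vertex cover to feedback arc set. \citet{Dwork01}, with a correction by \citet{Biedl09}, reduce feedback arc set to Kemeny aggregation with four voters. In the streamlined account of \citet{Bachmeier19}, one subdivides every arc, checks that the optimum is unchanged, and realizes the new digraph as the majority graph of four voters. Finally, \citet{Li19} give a separate reduction from Kemeny aggregation for each of the three families. We replace this chain by one step.

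\paragraph{Our Contributions}
\begin{itemize}
	\item We give a \emph{direct proof} of the hardness theorem of \citet{Li19}, in all three cases and including membership in NP (Theorem~\ref{thm:Hardness}). The only outside result it uses is the NP-completeness of \VC{}.
	\item We show that the hardness of the mixtures does not require \emph{vanishing noise}: the dispersion can be any fixed rational number in $(0,1)$ (Theorem~\ref{thm:FixedNoise}).
\end{itemize}

\subsection{Overview of Our Proof}
\label{subsec:Overview}

Cut the set of alternatives into words. Let one ranking concatenate the words in some order, and let a second concatenate them in the opposite order. These two rankings cancel on every pair of alternatives that lie in different words. Four rankings therefore allow us to prescribe two systems of words, and to charge a recommendation only for the pairs that it inverts inside a word.

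Given a graph, we write down two systems in which every edge produces a cycle of eight alternatives, so that the least possible number of inversions is the size of a smallest vertex cover. This settles the uniform distribution. For the mixtures, we place a component around each of the four rankings. By the triangle inequality, this changes the objective by at most the expected distance of a component from its center, whichever model is used.

\paragraph{Additional Related Work}
The proof reuses two known ideas. Representing a vertex by a pair of alternatives, which is inverted when the vertex is in the cover, comes from \citet{Karp72}. Pairs of rankings that cancel almost everywhere go back to \citet{McGarvey53}, and the use of just two such pairs is due to \citet{Dwork01}. Our contribution is a construction that combines these ideas so that no intermediate problem has to be analyzed. The Plackett-Luce components with geometrically decreasing weights are those of \citet{Li19}.

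Recently, \citet{Peters26} and \citet{Madarasi26} independently proved that Kemeny aggregation is NP-hard for three voters. Their reductions from maximum cut are considerably longer than the four-voter argument, and our theorems do not rely on them. Madarasi also treats maximum-likelihood estimation of a Mallows center at fixed dispersion. There the input is a sample, whereas in Theorem~\ref{thm:FixedNoise} it is a mixture.

\section{Preliminaries}
\label{sec:Preliminaries}

We write $\ml(A)$ for the set of rankings of a set $A$ of $m$ alternatives. A \emph{word} is a sequence of distinct alternatives. A ranking $\sigma$ is identified with the word $\sigma(1)\cdots\sigma(m)$ that lists $A$ from best to worst, and $p \succ_\sigma q$ means that $p$ comes before $q$. All numerical inputs are rational and written in binary.

\begin{definition}[Kendall's Tau distance; \citealp{Kendall38}]
	The distance $\dkt(\sigma,\tau)$ counts the unordered pairs of alternatives that $\sigma$ and $\tau$ order differently. It is a metric on $\ml(A)$.
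\end{definition}

\begin{definition}[Plackett-Luce model; \citealp{Plackett75,Luce59}]
	Given positive weights $(\theta_p)_{p \in A}$ with sum $1$, a ranking is drawn from the top down. Each position is filled by one of the remaining alternatives, chosen with probability proportional to its weight. We write $\PL(\pi,\phi)$ for the model in which $\theta_{\pi(j)} = \phi^j/(\phi+\dots+\phi^m)$.
\end{definition}

\begin{definition}[Mallows model; \citealp{Mallows57}]
	Given a center $\pi \in \ml(A)$ and a dispersion $\phi \in (0,1]$, the model $\MM(\pi,\phi)$ draws $\tau$ with probability proportional to $\phi^{\dkt(\pi,\tau)}$.
\end{definition}

A \emph{$k$-mixture} picks one of $k$ given models with given probabilities, and then draws a ranking from it.

\section{Modeling User Behavior}
\label{sec:Modeling}

In the model of \citet{Li19}, a user with preference $\tau$ sorts the displayed list $\sigma$ in $m$ steps. Before step $j$, the first $j-1$ entries are in the order given by $\tau$. She takes either the entry in position $j$ (\emph{insertion}) or her favorite among those in positions $j,\dots,m$ (\emph{selection}), and drags it up so that the first $j$ entries are in the order given by $\tau$. A drag across $\ell \geq 1$ positions takes time $\w(\ell)$, and the total time is denoted by $\cost_\w(\sigma,\tau)$. The \emph{linear} weight function is $\wlin(\ell) = \ell$.

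The following observation is part of their Theorem~1. We include its short proof in Section~\ref{subsec:Proof_Time}.

\begin{restatable}{lemma}{TimeLemma}
	\label{lem:Time}
	For any sequence of insertion and selection steps, $\cost_{\wlin}(\sigma,\tau) = \dkt(\sigma,\tau)$.
\end{restatable}

\section{The Recommendation Problem and Hardness Results}
\label{sec:Results}

\begin{definition}[\Rec{}]
	The input consists of a distribution $\D$ on $\ml(A)$, specified by its parameters, a weight function $\w$, and a rational $\delta$. The task is to decide whether some $\sigma \in \ml(A)$ satisfies $\E_{\tau \sim \D}[\cost_\w(\sigma,\tau)] \leq \delta$.
\end{definition}

\begin{restatable}[\textbf{Hardness}; \citealp{Li19}]{theorem}{HardnessTheorem}
	\label{thm:Hardness}
	For linear $\w$, \Rec{} is NP-complete in each of the following cases: (a) $\D$ is a $4$-mixture of Plackett-Luce models; (b) $\D$ is a $4$-mixture of Mallows models; (c) $\D$ is uniform on four distinct rankings.
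\end{restatable}

The proof is given in Section~\ref{subsec:Proof_Hardness}. Table~\ref{tab:Comparison} compares it with the earlier one.

\begin{table}[ht]
	\centering
	\small
	\begin{tabular}{p{0.19\textwidth} p{0.38\textwidth} p{0.33\textwidth}}
		\toprule
		& \textbf{Earlier proof} & \textbf{This proof} \\
		\midrule
		Problems between vertex cover and the theorem & Feedback arc set, its restriction to subdivided digraphs, and four-voter Kemeny aggregation & None \\
		\midrule
		The four rankings & Realize a digraph as a majority graph & Concatenate words \\
		\midrule
		Cases (a)--(c) & Three reductions & One reduction and one threshold \\
		\bottomrule
	\end{tabular}
	\caption{The two routes to Theorem~\ref{thm:Hardness}.}
	\label{tab:Comparison}
\end{table}

\begin{remark}
	The new proof also avoids two slips in the arXiv version of the original. The Mallows reduction there takes $\phi = 0$, which the model excludes. The Plackett-Luce reduction compares an average of four distances with a threshold meant for their sum.
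\end{remark}

Our reduction uses the dispersion $\phi = 1/(5m)$. Replacing each alternative by several copies removes the need for small noise (Section~\ref{subsec:Proof_FixedNoise}).

\begin{restatable}[\textbf{Fixed noise}]{theorem}{FixedNoiseTheorem}
	\label{thm:FixedNoise}
	Fix a rational $\phi \in (0,1)$. For linear $\w$, \Rec{} is NP-complete when $\D$ is an equal mixture of four models $\PL(\pi_i,\phi)$, and also when $\D$ is an equal mixture of four models $\MM(\pi_i,\phi)$.
\end{restatable}

\section{Conclusion and Future Work}

The hardness of minimizing time-to-rank follows from vertex cover by counting inversions inside words. The passage from rankings to mixtures uses only the triangle inequality, so it applies to other noise models that stay close to their centers. It also applies to the three-voter instances of \citet{Peters26} and \citet{Madarasi26}. Their average distances are multiples of $1/3$, and $\phi = 1/(7m)$ makes the error less than $1/6$, so cases (a) and (b) are hard for three components as well. For one component, \citet{Li19} give polynomial-time algorithms. We do not know the complexity for two components.

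\clearpage
\section{Appendix}

\subsection{Additional Preliminaries}
\label{subsec:Additional}

We need two standard facts about the ranking models. The stagewise description of the Mallows model used to prove them is also standard \citep{Fligner86}.

\begin{lemma}
	\label{lem:Models}
	(i) In any Plackett-Luce or Mallows model, $\Pr(p \succ_\tau q)$ can be computed in polynomial time.
	(ii) If $\tau$ is drawn from $\PL(\pi,\phi)$ or $\MM(\pi,\phi)$ with $0 < \phi < 1$, then $\E[\dkt(\pi,\tau)] < m\phi/(1-\phi)$.
\end{lemma}

\begin{proof}
	\emph{Plackett-Luce.} Conditioning on the first draw that yields $p$ or $q$ gives $\Pr(p \succ_\tau q) = \theta_p/(\theta_p+\theta_q)$, which proves (i). For (ii),
	\[
	\E[\dkt(\pi,\tau)] = \sum_{i<j} \frac{\phi^j}{\phi^i+\phi^j} \leq \sum_{i<j} \phi^{j-i} < \frac{m\phi}{1-\phi}.
	\]

	\emph{Mallows.} Putting $\pi(t)$ first creates exactly $t-1$ disagreements with $\pi$. Hence $\tau$ starts with $\pi(t)$ with probability proportional to $\phi^{t-1}$, and continues as a Mallows ranking centered at $\pi$ with $\pi(t)$ deleted. Thus each of the $m$ draws adds to $\dkt(\pi,\tau)$ a geometric variable of mean $\phi/(1-\phi)$, conditioned to be less than the number of remaining alternatives. The conditioning lowers the mean, which proves (ii).

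	For (i), the probability $P_r(i,j)$ that $\pi(i)$ precedes $\pi(j)$ in a model on $r$ alternatives satisfies
	\[
	(1+\phi+\dots+\phi^{r-1})\,P_r(i,j) = \phi^{i-1} + \sum_{t \notin \{i,j\}} \phi^{t-1} P_{r-1}\big(i-\Ind[t<i],\, j-\Ind[t<j]\big),
	\]
	where the sum is empty for $r=2$. This table has $O(m^3)$ entries. Each has polynomial bit length, being a ratio of two sums of at most $m!$ powers of $\phi$ with exponents below $m^2$.
\end{proof}

\subsection{The Source Problem}

\begin{definition}[\VC{}]
	Given a graph $G$ and an integer $c$, decide whether $\vc(G) \leq c$, where $\vc(G)$ is the least size of a set of vertices that meets every edge.
\end{definition}

This problem is NP-complete \citep{Karp72}. We may assume that $G$ has an edge and has no isolated vertices.

\subsection{Proof of Lemma~\ref{lem:Time}}
\label{subsec:Proof_Time}

\TimeLemma*
\begin{proof}
	In both kinds of step, the dragged entry passes only entries that $\tau$ ranks below it. A drag across $\ell$ positions therefore lowers the distance from the current list to $\tau$ by exactly $\ell$. This distance starts at $\dkt(\sigma,\tau)$ and ends at $0$.
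\end{proof}

\subsection{Proof of Theorem~\ref{thm:Hardness}}
\label{subsec:Proof_Hardness}

\HardnessTheorem*
\begin{proof}
	By Lemma~\ref{lem:Time}, the expected time of $\sigma$ is $\E_{\tau\sim\D}[\dkt(\sigma,\tau)] = \sum_{p \succ_\sigma q} \Pr(q \succ_\tau p)$. This is computable in polynomial time, directly in case (c) and by Lemma~\ref{lem:Models}(i) in cases (a) and (b). So the problem is in NP. For hardness, let $(G,c)$ be an instance of \VC{} with vertices $1,\dots,N$.

	\paragraph{The four rankings.}
	Create alternatives $x_v,y_v$ for each vertex $v$, and $a_{uv},b_{uv}$ for each \emph{ordered} pair $(u,v)$ of adjacent vertices. The \emph{links} are the two-letter words $x_vy_v$ and $a_{uv}b_{uv}$. A vertex $v$ with neighbors $u_1,\dots,u_d$ has two \emph{blocks},
	\[
	I_v = b_{u_1v}\cdots b_{u_dv}\,x_v \qquad\text{and}\qquad O_v = y_v\,a_{vu_1}\cdots a_{vu_d}.
	\]
	Each alternative lies in exactly one link and one block, and no two alternatives share both. List the links as $L_1,\dots,L_s$, with those of the form $x_vy_v$ first, and set
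	\begin{align*}
		\pi_1 &= L_1 \cdots L_s, & \pi_3 &= I_1\cdots I_N\,O_1\cdots O_N,\\
		\pi_2 &= L_s \cdots L_1, & \pi_4 &= O_N\cdots O_1\,I_N\cdots I_1.
	\end{align*}
	The rankings $\pi_1,\pi_2,\pi_3,\pi_4$ are distinct, since they begin with an $x$, an $a$, a $b$ and a $y$, respectively.

	An \emph{inversion} of $\sigma$ is a pair $(p,q)$ such that $p$ precedes $q$ in a link or block, but $q \succ_\sigma p$. Let $\inv(\sigma)$ be the number of inversions. Two alternatives in different links are ordered oppositely by $\pi_1$ and $\pi_2$, so they contribute $1$ to $\dkt(\sigma,\pi_1)+\dkt(\sigma,\pi_2)$ for every $\sigma$. Two alternatives in the same link contribute $2$ if they form an inversion, and $0$ otherwise. The same holds for blocks and $\pi_3,\pi_4$. Hence
	\begin{equation}
		\sum_{i=1}^4 \dkt(\sigma,\pi_i) = K + 2\,\inv(\sigma), \qquad\text{where } K = \dkt(\pi_1,\pi_2)+\dkt(\pi_3,\pi_4).
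		\label{eqn:Sum}
	\end{equation}

	\paragraph{Inversions and covers.}
	We claim that
	\begin{equation}
		\min_\sigma \inv(\sigma) = \vc(G).
		\label{eqn:Cover}
	\end{equation}
	Given a vertex cover $C$, let $\sigma$ concatenate the blocks in four consecutive groups:
	\[
	(O_v)_{v \in C}, \qquad (I_v)_{v \notin C}, \qquad (O_v)_{v \notin C}, \qquad (I_v)_{v \in C}.
	\]
	There is no inversion inside a block. No link $a_{uv}b_{uv}$ is inverted, because $O_u$ precedes $I_v$ whenever $u \in C$ or $v \in C$. The link $x_vy_v$ is inverted exactly when $v \in C$. So $\inv(\sigma) = |C|$.

	Conversely, given any $\sigma$, let each inversion $(p,q)$ mark the vertex whose block contains $p$. For an edge $uv$, consider the cycle
	\[
	x_u \to y_u \to a_{uv} \to b_{uv} \to x_v \to y_v \to a_{vu} \to b_{vu} \to x_u.
	\]
	Each term precedes the next in a link or block. No ranking agrees with a whole cycle, so one of these eight pairs is an inversion. All the terms lie in blocks of $u$ or $v$, so $u$ or $v$ is marked. The marked vertices thus form a cover of size at most $\inv(\sigma)$, which proves~\eqref{eqn:Cover}.

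	\paragraph{The three distributions.}
	Let $m$ be the number of alternatives, and put $\phi = 1/(5m)$ and $\delta = (K+2c+1)/4$. Let $\D$ be the equal mixture of $\D_1,\dots,\D_4$, where $\D_i$ is $\PL(\pi_i,\phi)$ in case (a), $\MM(\pi_i,\phi)$ in case (b), and the point mass at $\pi_i$ in case (c). This instance can be written down in polynomial time.

	In every case $\E_{\tau\sim\D_i}[\dkt(\pi_i,\tau)] < m/(5m-1) \leq 1/4$, by Lemma~\ref{lem:Models}(ii) or trivially. The triangle inequality $|\dkt(\sigma,\tau)-\dkt(\sigma,\pi_i)| \leq \dkt(\pi_i,\tau)$ and~\eqref{eqn:Sum} now give, for every $\sigma$,
	\begin{equation}
		\left|\, \E_{\tau\sim\D}[\dkt(\sigma,\tau)] - \frac{K+2\,\inv(\sigma)}{4} \,\right| < \frac14 .
		\label{eqn:Error}
	\end{equation}
	So the expected time of $\sigma$ is below $\delta$ if $\inv(\sigma) \leq c$, and above $\delta$ if $\inv(\sigma) \geq c+1$. By~\eqref{eqn:Cover}, some ranking meets the threshold if and only if $\vc(G) \leq c$.
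\end{proof}

\subsection{Proof of Theorem~\ref{thm:FixedNoise}}
\label{subsec:Proof_FixedNoise}

Replacing alternatives by runs of copies is a familiar device \citep{Conitzer06}. The sampling argument below also appears in \citet[footnote~4]{Peters26}.

\FixedNoiseTheorem*
\begin{proof}
	Membership in NP was shown above. Take the construction of Section~\ref{subsec:Proof_Hardness}, with its $m$, $K$ and $\delta$, and let $R = \lceil 4m\phi/(1-\phi) \rceil$. In all links, blocks and rankings, replace each alternative by a fixed word of $R$ new copies, called its \emph{run}. Call the resulting rankings $\pi_1',\dots,\pi_4'$. For a ranking $\sigma$ of the $Rm$ copies, let $\inv'(\sigma)$ be the number of pairs that $\sigma$ inverts within a word, summed over all the new links and blocks. The argument for~\eqref{eqn:Sum} gives
	\[
	\sum_{i=1}^4 \dkt(\sigma,\pi_i') = R^2K + 2\,\inv'(\sigma).
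	\]

	We claim that $\min_\sigma \inv'(\sigma) = R^2\,\vc(G)$. Substituting the runs into a ranking that attains~\eqref{eqn:Cover} gives this value. Conversely, given $\sigma$, choose one copy from each run, uniformly and independently. The chosen copies induce a ranking of the original alternatives, which has at least $\vc(G)$ inversions by~\eqref{eqn:Cover}. Each of them comes from a pair counted by $\inv'(\sigma)$ whose members lie in different runs, and any such pair is chosen with probability $1/R^2$. Taking expectations gives $\inv'(\sigma)/R^2 \geq \vc(G)$.

	Let $\D$ be the equal mixture of the models $\PL(\pi_i',\phi)$, or of the models $\MM(\pi_i',\phi)$. By Lemma~\ref{lem:Models}(ii), each component is at expected distance less than $Rm\phi/(1-\phi) \leq R^2/4$ from its center. As in~\eqref{eqn:Error}, the optimal expected time then differs from $R^2(K+2\,\vc(G))/4$ by less than $R^2/4$. It is therefore at most $R^2\delta$ if and only if $\vc(G) \leq c$. Since $\phi$ is fixed, $R = O(m)$ and the reduction runs in polynomial time.
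\end{proof}

\end{document}
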